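# Local Rademacher Complexity Is a Worst-Case Margin Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Rademacher complexity has been proposed as a complement to sharpness, on the grounds that a maximum of averaged losses cannot see how individual losses vary. We ask whether this complexity is itself such a maximum. For linear softmax classifiers it is, up to a logarithmic factor and a halving of the radius. Let $B_\rho$ be the largest mean squared error probability on the training set over the perturbation ball of radius $\rho$. For $n$ unit-norm inputs and $K$ classes, the complexity lies between $c\rho\sqrt{B_{\rho/2}/n}$ and $C\rho\sqrt{B_\rho\log(nK)/n}$. This holds for every training set, center, radius and dimension, and the logarithm is optimal. The lower bound extends to every network with a linear last layer. The upper bound extends to nonlinear models with a remainder proportional to their linearization error. Our main tool is a new inequality for Rademacher sums of convex functions, proved by chaining along nearly optimal lossy descriptions of the maximizer. It also lowers the exponent of the logarithm in known localized and multi-class bounds for linear classifiers from $3/2$ to $1/2$.

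## 1 Introduction

Sharpness-aware minimization (SAM) trains a model on its largest empirical loss over a small parameter ball (Foret et al., 2021). Anonymous (2026) argue that this quantity omits something, because the losses of different samples can move in opposite directions while their average stays flat. They therefore pair sharpness with the Rademacher complexity of the loss differences on the same ball. They bound this complexity by a function of the margins at the center, plus a remainder $\beta\rho^2/2$.

That bound does not determine the size of the complexity. It has no converse, and its remainder does not decrease with the sample size, even for a linear classifier. The remainder also cannot be deleted: a sample with a large margin at the center may be misclassified elsewhere in the ball.

This suggests treating the margins as SAM treats the loss. *Is the local Rademacher complexity determined by the margins at a single worst perturbation, shared by all samples?* The order of the maximum and the sum matters here. The contraction principle lets each sample choose its own worst perturbation, which can overestimate the complexity by a polynomial factor in $n$.

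We answer the question affirmatively for linear classifiers, a case that includes kernel methods and last-layer perturbations. The contributions are the following.

- We bound a Rademacher sum of convex functions by the size of their subgradients at one common point. The bound is dimension-free and needs no smoothness.
- We bound the local Rademacher complexity from above and below by the worst-case margins. For linear classifiers the two bounds involve the same statistic.
- We deduce that, for linear classifiers, training loss and sharpness already control the complexity.
- We show that the factor $\sqrt{\log(nK)}$ and the change of radius are both necessary.

### 1.1 Related Work

**Sharpness, Margins and Localized Complexity:** Our starting point is Theorem 4.1 of Anonymous (2026), restated in Section 2. The closest earlier upper bound is that of Srebro et al. (2010). For smooth nonnegative losses, they bound the complexity of an empirical sublevel set by the square root of the level, with a factor $\log^{3/2}n$. The multi-class bounds of Lei et al. (2019) and the multi-output bounds of Reeve & Kabán (2020) carry a factor of order $\log^{3/2}(nK)$. These works also cover nonconvex losses and other hypothesis classes, whereas our improvement concerns convex losses on Euclidean balls. Larsen & Schalburg (2025) find the sharp logarithms in margin bounds for the zero-one error of binary halfspaces. None of these results is a two-sided estimate for a given training set and ball.

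**Rademacher Sums of Convex Functions:** For the functions $\langle x_i,u\rangle^2$, our inequality is the rank-one noncommutative Khintchine inequality used by Rudelson (1999). Chaining proofs exist for positive quadratic forms (van Handel, 2018) and for powers $|\langle x_i,u\rangle|^p$ with $p\ge2$ (Guédon & Rudelson, 2007). For hypergraph sparsification, Lee (2023) and Jambulapati et al. (2023) treat squared maxima of linear forms with a product of two logarithms. Liu & Zhang (2026) give a rank-independent result for that problem by chaining with a global dictionary. Our inequality assumes no homogeneity or power structure.

The proof borrows two ideas. Chaining with mutual information comes from Asadi et al. (2018), and its Markov-chain form from Zhou et al. (2022). Choosing approximations by penalized minimization, so that Euclidean increments telescope, follows van Handel (2018) and Talagrand's ellipsoid theorem. The step we add is to telescope the entropy of a random subgradient direction along the same chain.

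## 2 Notation and Preliminaries

**Notations.** Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be a training set with $K\ge2$ classes. The logits $f_w(x)\in\mathbb R^K$ depend continuously on $w\in\mathbb R^d$, and $\ell$ is the softmax cross-entropy. We write $L_S$ and $L_{\mathcal D}$ for the empirical and population risks, and $\mathcal W_\rho(w)$ for the closed Euclidean ball of radius $\rho$ around $w$. A *linear classifier* is $f_W(x)=Wx$, with the Frobenius norm on $W$. The vector $\sigma$ is uniform on $\{-1,1\}^n$, and $c,C$ denote positive absolute constants. Entropy $H$ and mutual information $I$ use natural logarithms.

**Preliminaries.** Sharpness and the complexity of the loss-difference class $\mathcal G_\rho(w)$ are

$$\mathrm{Sharp}_{S,\rho}(w)=\max_{\widetilde w\in\mathcal W_\rho(w)}L_S(\widetilde w)-L_S(w),$$

$$R_S(\mathcal G_\rho(w))=\frac1n\,\mathbb E_\sigma\max_{\widetilde w\in\mathcal W_\rho(w)}\sum_{i=1}^n\sigma_i\big[\ell(\widetilde w;z_i)-\ell(w;z_i)\big].$$

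Subtracting $\ell(w;z_i)$ does not affect the expectation. The probability that the model assigns to the wrong classes is

$$\pi_i(w)=1-e^{-\ell(w;z_i)}=\frac1{1+e^{\bar m_i(w)}},\qquad \bar m_i(w)=f_{w,y_i}(x_i)-\log\sum_{c\ne y_i}e^{f_{w,c}(x_i)}.$$

We call $\bar m_i$ the soft margin. It lies between $m_i-\log(K-1)$ and the usual margin $m_i=f_{w,y_i}(x_i)-\max_{c\ne y_i}f_{w,c}(x_i)$.

**Theorem 2.1** (Anonymous, 2026, Theorem 4.1 and its proof). *Suppose that each $\ell(\cdot;z_i)$ is $\beta$-smooth on $\mathcal W_\rho(w)$ and that each logit Jacobian at $w$ has operator norm at most $\kappa$. Then*

$$R_S(\mathcal G_\rho(w))\le\frac{\sqrt2\rho\kappa}{n}\Big(\sum_i\pi_i(w)^2\Big)^{1/2}+\frac{\beta\rho^2}2 .$$

Their statement replaces $\pi_i$ by the upper bound $q_i=(K-1)/(K-1+e^{m_i})$. The two agree when $K=2$.

## 3 Rademacher Analysis via One-Sided Increments

A subgradient at $u$ controls how far a convex function can decrease from $u$, but not how far it can increase. The next theorem shows that this one-sided information suffices.

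**Theorem 3.1.** *Let $T\subset\mathbb R^d$ be a nonempty compact convex subset of a ball of radius $\rho$. Let $v_1,\dots,v_M$ have norm at most one, and let $g:T\to\mathbb R^n$ be continuous. Suppose that for each $u\in T$ there are weights $\nu_u(k)\ge0$ with $\sum_k\nu_u(k)\le Q^2$ such that*

$$\sum_{i=1}^n\big(g_i(u)-g_i(u')\big)_+^2\le\sum_{k=1}^M\nu_u(k)\langle v_k,u-u'\rangle^2\qquad\text{for all }u'\in T.\tag{1}$$

*Then*

$$\mathbb E\max_{u\in T}\langle\sigma,g(u)\rangle\le C\rho Q\sqrt{\log(2nM)}.$$

The proof is in Appendix A. The weights may depend on $u$ arbitrarily, so the theorem applies to nonsmooth functions.

**Corollary 3.2.** *Let $T$ and $v_k$ be as above, and let $g_1,\dots,g_n$ be convex on $\mathbb R^d$. Suppose that at each $u\in T$ the function $g_i$ has a subgradient $\sum_ka_{ik}(u)v_k$. Then*

$$\mathbb E\max_{u\in T}\sum_i\sigma_ig_i(u)\le C\rho\sqrt{\log(2nM)}\;\sup_{u\in T}\Big(\sum_i\|a_i(u)\|_1^2\Big)^{1/2}.$$

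Indeed, the subgradient inequality and Cauchy–Schwarz give (1) with $\nu_u(k)=\sum_i\|a_i(u)\|_1|a_{ik}(u)|$.

If $g_i(u)=\phi_i(\langle x_i,u\rangle)$ for differentiable convex $\phi_i$, we may take the $v_k$ to be the normalized inputs. The result is

$$\mathbb E\max_{u\in T}\sum_i\sigma_ig_i(u)\le C\rho\sqrt{\log(2n)}\;\max_{u\in T}\Big(\sum_i\|\nabla g_i(u)\|^2\Big)^{1/2}.$$

For $\phi_i(t)=t^2$ on the unit ball, the last factor equals $2\|\sum_i\|x_i\|^2x_ix_i^\top\|_{\rm op}^{1/2}$. Thus the rank-one Khintchine inequality extends to all such convex functions with the same logarithm.

As a second example, the multi-class hinge loss of a linear classifier is a maximum of $K$ affine functions of $W$. For inputs of norm at most $\kappa$, Corollary 3.2 bounds its Rademacher complexity by $C\rho\kappa\sqrt{\log(nK)/n}$ on any Frobenius ball of radius $\rho$.

## 4 Local Rademacher Complexity and Worst-Case Margins

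### 4.1 Margin-Dependent Upper and Lower Bounds

**Definition 4.1.** Suppose that the logits are differentiable at $w$, and let $\kappa_i$ be the operator norm of the Jacobian of $f_w(x_i)$ at $w$. The *worst-case margin statistic* is

$$B_{S,\rho}(w)=\max_{\widetilde w\in\mathcal W_\rho(w)}\frac1n\sum_{i=1}^n\kappa_i^2\,\pi_i(\widetilde w)^2 .$$

For a linear classifier, $\kappa_i=\|x_i\|$. The Brier score of sample $i$ is the squared distance between its softmax vector and its one-hot label, and it lies between $\pi_i^2$ and $2\pi_i^2$. For unit-norm inputs, $B_{S,\rho}$ is therefore the SAM objective of the Brier score, up to a factor of two.

To measure nonlinearity, put $t_{ic}(\epsilon)=f_{w+\epsilon,c}(x_i)-f_{w+\epsilon,y_i}(x_i)$ for $c\ne y_i$, and

$$\tau=\max_{i,\;c\ne y_i,\;\|\epsilon\|\le\rho}\big|t_{ic}(\epsilon)-t_{ic}(0)-\langle\nabla t_{ic}(0),\epsilon\rangle\big|.$$

Then $\tau=0$ for models that are affine in their parameters, and $\tau\le\beta_f\rho^2$ if each logit is $\beta_f$-smooth.

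**Theorem 4.2.** *For every $S$, every $\rho>0$, and every $w$ at which the logits are differentiable,*

$$R_S(\mathcal G_\rho(w))\le C\rho\sqrt{\frac{B_{S,\rho}(w)\log(nK)}n}+2\tau\max_{\widetilde w\in\mathcal W_\rho(w)}\frac1n\sum_i\pi_i(\widetilde w).$$

*The inequality remains true if every maximum over $\mathcal W_\rho(w)$, including those in $R_S$ and $B_{S,\rho}$, is restricted to one nonempty closed convex subset.*

The proof is in Appendix B. Unlike in Theorem 2.1, the curvature of the cross-entropy contributes no remainder. The converse needs no assumption on the hidden layers.

**Theorem 4.3.** *Let $f_w(x)=Vh_\theta(x)$ with $w=(\theta,V)$. For every $S$, $w$ and $0\le r<\rho$,*

$$R_S(\mathcal G_\rho(w))\ge\frac{\rho-r}{20\,n}\;\max_{\widetilde w=(\widetilde\theta,\widetilde V)\in\mathcal W_r(w)}\Big(\sum_i\|h_{\widetilde\theta}(x_i)\|^2\,\pi_i(\widetilde w)^2\Big)^{1/2}.$$

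The proof is in Appendix C. Taking $h_\theta(x)=x$ and $r=\rho/2$ answers the question of Section 1.

**Corollary 4.4.** *For a linear classifier and every $S$, $w$ and $\rho>0$,*

$$\frac\rho{40}\sqrt{\frac{B_{S,\rho/2}(w)}n}\;\le\;R_S(\mathcal G_\rho(w))\;\le\;C\rho\sqrt{\frac{B_{S,\rho}(w)\log(nK)}n}.\tag{2}$$

### 4.2 Consequences for Sharpness and Excess Risk

Since $\pi_i^2\le\pi_i\le\ell(\cdot;z_i)$, the ordinary SAM objective controls the margin statistic.

**Corollary 4.5.** *Consider a linear classifier with inputs of norm at most $\kappa$.*

*(a) If the set $\{\widetilde w\in\mathcal W_\rho(w):L_S(\widetilde w)\le r\}$ is nonempty, its loss class has empirical Rademacher complexity at most $C\rho\kappa\sqrt{r\log(nK)/n}$. In particular,*

$$R_S(\mathcal G_\rho(w))\le C\rho\kappa\sqrt{\frac{\big(L_S(w)+\mathrm{Sharp}_{S,\rho}(w)\big)\log(nK)}n}.$$

*(b) Let $S\sim\mathcal D^n$, and let $w^\star$ be fixed with $L_{\mathcal D}(w^\star)\le\eta$. If the learned parameter satisfies $\widehat w\in\mathcal W_\rho(w^\star)$ and $L_S(\widehat w)\le L_S(w^\star)$, then*

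$$\mathbb E L_{\mathcal D}(\widehat w)-L_{\mathcal D}(w^\star)\le C\rho\kappa\sqrt{\frac{\big(\eta+\mathbb E\,\mathrm{Sharp}_{S,\rho}(w^\star)\big)\log(nK)}n}.$$

The proof is at the end of Appendix B. Part (a) is a localized bound of the type proved by Srebro et al. (2010) and Reeve & Kabán (2020), with exponent $1/2$ on the logarithm.

Besides the complexity, the excess-risk bound of Anonymous (2026, Theorem 3.5) contains terms proportional to $\sqrt{\mathrm{Sharp}/n}$ and $\sqrt{\eta/n}$. For linear classifiers, the complexity is thus bounded by terms of the same form, with coefficient $C\rho\kappa\sqrt{\log(nK)}$.

Finally, the average maximized in Definition 4.1 has gradient $\frac2n\sum_i\kappa_i^2\pi_i(1-\pi_i)\nabla\ell(\cdot;z_i)$. Like the Rad perturbation of Anonymous (2026), this is a margin-weighted sum of sample gradients. Its weights, however, peak at soft margin zero and decay for badly misclassified samples.

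## 5 Tightness

**Proposition 5.1.** *For all $n\ge4$ and $2\le K\le2^n$, there are a linear classifier $w$, a training set $S$ with inputs of norm at most one, and a radius $\rho$ such that*

$$R_S(\mathcal G_\rho(w))\ge c\rho\sqrt{\frac{B_{S,\rho}(w)\log(nK)}n}>0.$$

The proof is in Appendix D. In its first example, the error probabilities at the center are exponentially small in $\rho$ on all nonzero inputs, while the complexity grows linearly in $\rho$. Hence $B_{S,\rho}$ cannot be replaced by $B_{S,0}$.

The lower bound in (2) is also attained up to a constant. For unit-norm inputs, this follows from Theorem 2.1 as $\rho\to0$.

The smaller radius in the lower bound is needed as well. Take $K=2$ and one unit-norm input with margin $\sqrt2\rho$. Then $B_{S,\rho}=1/4$, but the loss stays in $[0,\log2]$ on the ball however large $\rho$ is.

## 6 Conclusion

For linear softmax classifiers, local Rademacher complexity is governed by a quantity of the same kind as sharpness: the maximum of an empirical average over the perturbation ball. The average is that of the squared error probabilities, and the comparison loses an optimal factor $\sqrt{\log(nK)}$. For deep networks we prove the lower bound in full, but our upper bound is useful only when the linearization error is small. We do not claim a two-sided estimate in that case, and we report no experiments.

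## A Proof of Theorem 3.1

If $Q=0$, then $g$ is constant and the claim is trivial. Otherwise, translate and rescale so that $T$ lies in the unit ball and $Q=1$. Add $v_0=0$ and give it the missing weight, so that each $\nu_u$ is a probability distribution on $\{0,\dots,M\}$. Define the seminorm

$$\|h\|_u^2=\sum_k\nu_u(k)\langle v_k,h\rangle^2\le\|h\|^2 .$$

For a random vector $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**The chain.** Let $u^*=u^*(\sigma)$ maximize $\langle\sigma,g(u)\rangle$ over $T$. Given $\sigma$, draw an index $\xi$ from $\nu_{u^*}$. Put $J=\max\{1,\lceil\log_2n\rceil\}$, $U_J=\sigma$ and $\mu_J=u^*$.

We define $U_j$ and $\mu_j$ for $j=J-1,\dots,0$ in turn. For any finitely valued random variable $U$ coupled with $U_{j+1}$, let

$$F_j(U)=2^j\,\mathbb E\big\|\mu_{j+1}-\mathbb E[\mu_{j+1}\mid U]\big\|^2+I(U;U_{j+1}).$$

Since $\mu_{j+1}$ is a function of $U_{j+1}$, this depends only on the joint law of $(U,U_{j+1})$. Choose a joint law whose value is within $1$ of the infimum. Generate $U_j$ from $U_{j+1}$ according to that law, using fresh randomness, and put $\mu_j=\mathbb E[u^*\mid U_j]$. By convexity, $\mu_j\in T$.

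The sequence $\xi,\sigma,U_{J-1},\dots,U_0$ is a Markov chain. Therefore $\mu_0,\dots,\mu_J$ is a martingale, and $\mu_j=\mathbb E[\mu_{j+1}\mid U_j]$. For $0\le j<J$, set

$$\Delta_j=\mathbb E\|\mu_{j+1}-\mu_j\|^2,\qquad I_j=I(U_j;U_{j+1}),\qquad \iota_j=I(\xi;U_{j+1}\mid U_j).$$

Martingale increments are orthogonal, and the Markov property gives $\iota_j=H(\xi\mid U_j)-H(\xi\mid U_{j+1})$. Hence

$$\sum_{j<J}\Delta_j\le1,\qquad\sum_{j<J}\iota_j\le\log(M+1).\tag{3}$$

**Step 1: comparison with a coarser description.** Comparing $U_0$ with a constant in $F_0$ gives $I_0\le2$.

For $1\le j<J$, compare $U_j$ with $U_{j-1}$ in $F_j$. The mean squared error of $U_{j-1}$ is $\Delta_j+\Delta_{j-1}$, and data processing gives $I(U_{j-1};U_{j+1})\le I_{j-1}$. Thus

$$I_j\le I_{j-1}+2^j\Delta_{j-1}+1,\qquad\text{and so}\qquad I_j\le2+j+\sum_{k=1}^j2^k\Delta_{k-1}.$$

Put $I_J=n\log2\le2^J$. Using $\sum_{j\ge0}2^{-j}(2+j)=6$ and (3), we obtain

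$$\sum_{j=0}^J2^{-j}I_j\le6+2+1=9.\tag{4}$$

Data processing also gives $I(\sigma;U_j)\le I_j$ for every $j\le J$.

**Step 2: comparison with a finer description.** Fix $j<J$, and let $\zeta\in\{0,\dots,M\}$ be any index coupled with $(U_j,U_{j+1})$. Put $Z=\langle v_\zeta,\mu_{j+1}-\mu_j\rangle$ and $s^2=\mathbb EZ^2$. We claim that

$$s^2\le5\cdot2^{-j}\big(1+I(\zeta;U_{j+1}\mid U_j)\big).\tag{5}$$

Assume $s>0$. Let $N$ be an integer nearest to $Z/s$, and let $U'=(U_j,\zeta,N)$, which is finitely valued. The vector $\mu_j+sNv_\zeta$ is a function of $U'$. Since $\|v_\zeta\|\le1$,

$$\|\mu_{j+1}-\mu_j-sNv_\zeta\|^2\le\|\mu_{j+1}-\mu_j\|^2-Z^2+(Z-sN)^2 .$$

As $|Z-sN|\le s/2$, the mean squared error of $U'$ is at most $\Delta_j-\frac34s^2$.

Next, $\mathbb E|N|\le3/2$. Comparing the law of $N$ with the distribution $2^{-|k|}/3$ on $\mathbb Z$ gives $H(N)\le\log3+\frac32\log2<\frac52$. By the chain rule,

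$$I(U';U_{j+1})\le I_j+I(\zeta;U_{j+1}\mid U_j)+\tfrac52 .$$

The inequality $F_j(U_j)\le F_j(U')+1$ now yields $\frac34\,2^js^2\le I(\zeta;U_{j+1}\mid U_j)+\frac72$. This proves (5).

We apply (5) twice. First take $\zeta=\xi$, whose law given $\sigma$ and all the $U_k$ is $\nu_{u^*}$. Then draw $\zeta$ from $\nu_{\mu_j}$ using fresh randomness, so that $I(\zeta;U_{j+1}\mid U_j)=0$. With $b_j=\sqrt{5(1+\iota_j)}$, the two applications give

$$\mathbb E\|\mu_{j+1}-\mu_j\|_{u^*}^2\le2^{-j}b_j^2,\qquad\mathbb E\|\mu_{j+1}-\mu_j\|_{\mu_j}^2\le2^{-j}b_j^2.\tag{6}$$

**Step 3: increments of $g$.** Positive parts of vectors are taken coordinatewise. Applying (1) at $u^*$ gives

$$\big\|(g(u^*)-g(\mu_j))_+\big\|\le\|u^*-\mu_j\|_{u^*}\le\sum_{k=j}^{J-1}\|\mu_{k+1}-\mu_k\|_{u^*}.$$

For the opposite sign, we telescope first and then apply (1) at each $\mu_k$:

$$\big\|(g(\mu_j)-g(u^*))_+\big\|\le\sum_{k=j}^{J-1}\big\|(g(\mu_k)-g(\mu_{k+1}))_+\big\|\le\sum_{k=j}^{J-1}\|\mu_{k+1}-\mu_k\|_{\mu_k}.$$

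By (6) and Minkowski's inequality, $\|g(u^*)-g(\mu_j)\|_{L^2}\le\sqrt2\sum_{k=j}^{J-1}2^{-k/2}b_k$. Using this at $j$ and $j+1$,

$$\|g(\mu_{j+1})-g(\mu_j)\|_{L^2}\le2\sqrt2\sum_{k=j}^{J-1}2^{-k/2}b_k.\tag{7}$$

**Step 4: summation.** If a distribution $P$ on $\{-1,1\}^n$ has mean $m$, the variational formula for relative entropy gives

$$\mathrm{KL}(P\,\|\,\mathrm{uniform})\ge\|m\|^2-\sum_i\log\cosh m_i\ge\tfrac12\|m\|^2.$$

Therefore $\mathbb E\|\mathbb E[\sigma\mid U_j]\|^2\le2I(\sigma;U_j)\le2I_j$. If $Y$ is a function of $(U_0,\dots,U_j)$, the Markov property and Cauchy–Schwarz give

$$\mathbb E\langle\sigma,Y\rangle=\mathbb E\big\langle\mathbb E[\sigma\mid U_j],Y\big\rangle\le\sqrt{2I_j}\,\|Y\|_{L^2}.\tag{8}$$

Fix a deterministic $u_0\in T$, so that $\mathbb E\langle\sigma,g(u_0)\rangle=0$. Applying (1) in both directions gives $\|g(\mu_0)-g(u_0)\|\le2\sqrt2$. Hence $\mathbb E\langle\sigma,g(\mu_0)\rangle\le6$ by (8).

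Put $\alpha_j=(2^{-j-1}I_{j+1})^{1/2}$ for $0\le j<J$. Telescoping from $\mu_0$ to $\mu_J=u^*$ and using (7) and (8),

$$\mathbb E\langle\sigma,g(u^*)\rangle\le6+4\sqrt2\sum_{0\le j\le k<J}2^{-(k-j)/2}\alpha_jb_k\le6+\frac{4\sqrt2}{1-2^{-1/2}}\,\|\alpha\|\,\|b\|.$$

The last step is Cauchy–Schwarz for each fixed value of $k-j$. By (4), $\|\alpha\|\le3$. By (3), $\|b\|^2\le5(J+\log(M+1))$. The right side is thus at most $6+130\sqrt{J+\log(M+1)}\le C\sqrt{\log(2nM)}$. ∎

## B Proofs of Theorem 4.2 and Corollary 4.5

**Theorem 4.2.** Let $T$ be the set of allowed perturbations $\epsilon$. It is compact and convex, and lies in the ball of radius $\rho$.

For $t\in\mathbb R^{K-1}$, let $\psi(t)=\log(1+\sum_ce^{t_c})$. This function is convex, its partial derivatives are positive, and $\sum_c\partial_c\psi=1-e^{-\psi}$. Moreover, $\ell(w+\epsilon;z_i)=\psi(t_i(\epsilon))$. Define

$$\bar t_{ic}(\epsilon)=t_{ic}(0)+\langle\nabla t_{ic}(0),\epsilon\rangle-\tau,\qquad g_i(\epsilon)=\psi(\bar t_i(\epsilon)).$$

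Each $g_i$ is convex, and $\bar t_{ic}\le t_{ic}\le\bar t_{ic}+2\tau$ on $T$. Monotonicity of $\psi$ and its subgradient inequality at $t_i(\epsilon)$ give

$$0\le\ell(w+\epsilon;z_i)-g_i(\epsilon)\le2\tau\,\pi_i(w+\epsilon).\tag{9}$$

Since $\|\nabla t_{ic}(0)\|\le\sqrt2\kappa_i$, we can write $\nabla t_{ic}(0)=\sqrt2\kappa_iv_{ic}$ with $\|v_{ic}\|\le1$. Then

$$\nabla g_i(\epsilon)=\sqrt2\kappa_i\sum_c\partial_c\psi(\bar t_i(\epsilon))\,v_{ic}.$$

The coefficients have $\ell_1$-norm $\sqrt2\kappa_i(1-e^{-g_i(\epsilon)})$, which is at most $\sqrt2\kappa_i\pi_i(w+\epsilon)$ by (9). Corollary 3.2 with $M=n(K-1)$ yields

$$\mathbb E\max_{\epsilon\in T}\sum_i\sigma_ig_i(\epsilon)\le C\rho\sqrt{\log(nK)}\,\max_{\epsilon\in T}\Big(\sum_i\kappa_i^2\pi_i(w+\epsilon)^2\Big)^{1/2}.$$

By (9), replacing $g_i$ with the true loss adds at most $2\tau\max_{\epsilon\in T}\sum_i\pi_i(w+\epsilon)$. Dividing by $n$ completes the proof. ∎

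**Corollary 4.5.** For a linear classifier, $\tau=0$ and $L_S$ is convex. The set in (a) is therefore closed and convex. On it, $\frac1n\sum_i\kappa_i^2\pi_i^2\le\kappa^2L_S\le\kappa^2r$, so Theorem 4.2 gives the first claim. The choice $r=L_S(w)+\mathrm{Sharp}_{S,\rho}(w)$ makes the set equal to the whole ball.

For (b), the assumptions on $\widehat w$ imply

$$L_{\mathcal D}(\widehat w)-L_{\mathcal D}(w^\star)\le\sup_{g\in\mathcal G_\rho(w^\star)}\Big(\mathbb E_{\mathcal D}\,g-\frac1n\sum_ig(z_i)\Big).$$

By symmetrization, the right side has expectation at most $2\,\mathbb ER_S(\mathcal G_\rho(w^\star))$. Now apply (a), Jensen's inequality, and $\mathbb EL_S(w^\star)\le\eta$. ∎

## C Proof of Theorem 4.3

Fix $\widetilde w=(\widetilde\theta,\widetilde V)\in\mathcal W_r(w)$, and write

$$\delta=\rho-r,\quad h_i=h_{\widetilde\theta}(x_i),\quad \pi_i=\pi_i(\widetilde w),\quad Q^2=\sum_i\pi_i^2\|h_i\|^2,\quad \mathcal R=nR_S(\mathcal G_\rho(w)).$$

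We must show that $\mathcal R\ge\delta Q/20$, and may assume $Q>0$.

For a matrix $A$, let $\ell_i(A)$ be the loss on $z_i$ at $(\widetilde\theta,\widetilde V+A)$. Put $\pi_i(A)=1-e^{-\ell_i(A)}$ and $D_i(A)=\ell_i(A)-\ell_i(-A)$. When $\|A\|_F\le\delta$, both parameters $(\widetilde\theta,\widetilde V\pm A)$ lie in $\mathcal W_\rho(w)$. Since $D$ is odd and $\sigma$ is symmetric,

$$\mathbb E\max_{\|A\|_F\le\delta}|\langle\sigma,D(A)\rangle|=\mathbb E\max_{\|A\|_F\le\delta}\langle\sigma,D(A)\rangle\le2\mathcal R.\tag{10}$$

Khintchine's inequality $\mathbb E|\langle\sigma,a\rangle|\ge\|a\|/\sqrt2$ (Szarek, 1976) then gives

$$\|D(A)\|\le2\sqrt2\,\mathcal R\qquad\text{whenever }\|A\|_F\le\delta.\tag{11}$$

Let $u_i=-\frac{\delta\pi_i}{4Q}\,e_{y_i}h_i^\top$, so that $\sum_i\|u_i\|_F^2=\delta^2/16$. The derivative of the loss with respect to the true logit is $-\pi_i(A)$. Hence

$$\partial_{u_i}D_i(A)=\frac{\delta\pi_i\|h_i\|^2}{4Q}\big(\pi_i(A)+\pi_i(-A)\big).$$

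Convexity of $\ell_i$ gives $\max\{\ell_i(A),\ell_i(-A)\}\ge\ell_i(0)$, and so $\pi_i(A)+\pi_i(-A)\ge\pi_i$. It follows that

$$\sum_i\partial_{u_i}D_i(A)\ge\frac{\delta Q}4\qquad\text{for every }A.\tag{12}$$

Let $\omega_1,\dots,\omega_n$ be independent with density $e^{-|t|}/2$. Take $\sigma_i=\operatorname{sign}\omega_i$ and $A=\sum_i\omega_iu_i$. Define the cutoff $\chi(A)=(1-\|A\|_F/\delta)_+$. Since $\mathbb E\|A\|_F^2=\delta^2/8$, we have $\mathbb E\chi(A)\ge1-8^{-1/2}>0.6$.

Integration by parts gives $\mathbb E[\operatorname{sign}(\omega_i)F(\omega_i)]=\mathbb EF'(\omega_i)$ for every Lipschitz $F$. Apply this to $\chi D_i$ in the coordinate $\omega_i$. Together with (10), it yields

$$2\mathcal R\ge\mathbb E\big[\chi(A)\langle\sigma,D(A)\rangle\big]=\mathbb E\Big[\chi(A)\sum_i\partial_{u_i}D_i(A)\Big]+\mathbb E\sum_iD_i(A)\,\partial_{u_i}\chi(A).$$

By (12), the first term is at least $0.15\,\delta Q$. The derivative $\partial_{u_i}\chi$ vanishes outside the ball of radius $\delta$, and its absolute value is at most $\|u_i\|_F/\delta$. By Cauchy–Schwarz and (11), the second term has absolute value at most $2\sqrt2\,\mathcal R/4\le\mathcal R$. Therefore $3\mathcal R\ge0.15\,\delta Q$. ∎

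## D Proof of Proposition 5.1

We give two examples in which the ratio

$$\Gamma=\frac{nR_S(\mathcal G_\rho(w))}{\rho\sqrt{nB_{S,\rho}(w)}}$$

is at least $c\sqrt{\log n}$ and $c\sqrt{\log K}$, respectively. The first proves the proposition when $K\le n$, and the second when $K>n$.

In both examples every label is $1$, and we let $\rho\to\infty$ with $n$ and $K$ fixed. Samples not assigned to a group have input $0$ and contribute to neither quantity.

**Dependence on $n$.** Let $k=\lfloor\frac12\log_2n\rfloor$, so that $k2^k\le n$. Form $2^k$ groups, where group $j$ consists of $k$ copies of the basis vector $e_j$. Choose $W$ so that every group has logit $1.2\rho$ for class $1$ and logit $0$ for the other classes.

A perturbation $A$ lowers the margin of group $j$ by at most $\sqrt2\|Ae_j\|$. If $\|A\|_F\le\rho$, this exceeds $\rho$ for at most one $j$. In every other group, $\pi_i\le Ke^{-0.2\rho}$. Thus $nB_{S,\rho}\le k+o(1)$.

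The perturbation that adds $\rho(e_2-e_1)/\sqrt2$ to column $j$ raises each loss in group $j$ by at least $(\sqrt2-1.2)\rho-o(1)$. It leaves all other losses unchanged. With probability at least $1-e^{-1}$, some group has only positive signs, and we perturb that group. Otherwise we use the zero perturbation. For large $\rho$ this gives $nR_S\ge0.1\,k\rho$, and hence $\Gamma\ge c\sqrt k$.

**Dependence on $K$.** Let $K\ge3$ and $k=\lfloor\log_2(K-1)\rfloor\le n$. Form $k$ groups, where group $j$ consists of $\lfloor n/k\rfloor$ copies of $(e_0+e_j)/\sqrt2$. Assign a distinct class $c(E)\ne1$ to each subset $E\subseteq\{1,\dots,k\}$.

The group inputs are linearly independent, so $W$ can realize any prescribed logits on them. On group $j$, give logit $0$ to class $1$ and to every class $c(E)$ with $j\in E$. Give logit $-2\rho$ to all remaining classes.

The perturbation that adds $\rho e_0^\top$ to row $c(E)$ raises that logit by $\rho/\sqrt2$ on every group. It changes the loss by $\rho/\sqrt2+O(1)$ on the groups in $E$, and by $o(1)$ on the others. Choose $E$ to be the set of groups whose signs have a positive sum. Khintchine's inequality gives

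$$nR_S\ge(1-o(1))\,\frac\rho{\sqrt2}\cdot\frac k2\sqrt{\frac{\lfloor n/k\rfloor}2}\ge c\rho\sqrt{nk}.$$

Since $nB_{S,\rho}\le n$, we conclude that $\Gamma\ge c\sqrt k$. ∎
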